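# Coordinated Beamforming for MISO Interference Channel: A 0 dB Complexity Threshold and the Worst-Case Loss of Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Dai and Luo showed that coordinated beamforming in the single carrier multiple-input single-output (MISO) interference channel is NP-hard for the proportional fairness and harmonic mean utilities, and they proposed an algorithm that converges to stationary points. We determine how far both results can be strengthened in terms of ρ, a bound on the total interference-to-noise ratio that any receiver can experience. We treat every α-fair utility with 1 ≤ α < ∞. For ρ ≤ 1 the problem has a convex reformulation. For every fixed ρ > 1 it is NP-hard to approximate within some constant factor, already with two antennas per base station. We then show that every stationary point with positive rates is within a factor $(1+\rho)^{2/(2\alpha-1)}$ of the optimum, and we find the worst-case factor as ρ → ∞, including its leading constant. It is asymptotic to $(\rho/(2e\ln\rho))^2$ for proportional fairness and to $(\rho/54)^{2/3}$ for the harmonic mean. The matching examples use two antennas. They are local maxima that no sufficiently small fraction of the base stations can jointly improve.

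**Index Terms**

MISO interference channel, coordinated beamforming, complexity threshold, stationary point, worst-case analysis.

## I. INTRODUCTION

Base stations that share a frequency band can protect each other's users by choosing their beamformers jointly. A common design criterion is a fair average of the user rates, such as the geometric mean (proportional fairness) or the harmonic mean. With one antenna per base station, both criteria lead to convex problems [2]. Liu, Dai and Luo [1] proved that a second antenna makes them NP-hard. They therefore proposed a cyclic coordinate descent algorithm and showed that its accumulation points are stationary. In their two-user simulations, it was optimal or nearly so.

Two questions remain. The reductions in [1] use receivers with zero or very small noise, so it is not clear how much interference is needed for hardness. Also, the convergence theorem does not say how good a stationary point is.

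We answer both questions in terms of the largest possible interference-to-noise ratio ρ. Hardness begins exactly when ρ exceeds 1, that is, above 0 dB. This threshold is the same for all α-fair utilities with 1 ≤ α < ∞ (Theorem 3.1). For these utilities, stationarity alone implies a performance guarantee that does not depend on the numbers of users and antennas or on the direct gains (Theorem 4.1). We determine the best such guarantee up to a factor 1 + o(1) as ρ → ∞ (Theorem 4.2). Its leading term does not improve if one asks for a local maximum, or if the coordinate subproblems are solved exactly (Theorem 4.3).

### A. Related Work

The closest work is [1]. The single antenna case is classified in [2], and outage constrained versions are studied in [4]. Later methods, including weighted MMSE [5], block successive upper bound minimization [6] and fractional programming [7], also come with stationarity guarantees. See [8] for a recent treatment of the two fair utilities in multiuser MISO systems. Branch and bound [9] gives global solutions without a polynomial running time bound. We know of no earlier sharp interference threshold for this problem, and of no earlier tight bound on the quality of its stationary points.

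Several ingredients are borrowed. Making the useful signal real by a phase rotation is standard [3]. So are the use of the logarithm of the signal-to-interference-plus-noise ratio (SINR) and the high SINR approximation [2], [13]. Our reduction couples two-state transmitters through pairs of users, as in [1]; the new part is a two-state gadget that works for every ρ > 1. Our upper bounds test the first-order condition against an optimal solution. This technique is familiar from the price of anarchy [10], [11] and from continuous submodular maximization [12].

*Notation:* Vectors are in boldface, † denotes the Hermitian transpose, and $\mathbf e_1,\mathbf e_2$ are the coordinate vectors of $\mathbb C^2$. Gradients are taken by identifying $\mathbb C^L$ with $\mathbb R^{2L}$. We write $a\sim b$ if $a/b\to1$.

## II. PROBLEM FORMULATION

There are K base stations with L antennas each. Base station k serves the single antenna receiver k with the beamformer $\mathbf v_k$. The channel from base station j to receiver k is $\mathbf h_{jk}\in\mathbb C^L$, and $\mathbf h_{kk}\ne\mathbf 0$. We rescale the channels so that all power budgets and noise powers equal 1. Put

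$$A_k=|\mathbf h_{kk}^\dagger\mathbf v_k|,\qquad \mathbf x_k=(\mathbf h_{jk}^\dagger\mathbf v_j)_{j\neq k},\qquad x_k=\|\mathbf x_k\|,\qquad s_k=\frac{A_k}{\sqrt{1+x_k^2}}.$$

User k has SINR $s_k^2$ and rate $r_k=\ln(1+s_k^2)$. For 1 ≤ α < ∞ the problem is

$$\max\ H_\alpha(\mathbf v)=\Big(\frac1K\sum_k r_k^{1-\alpha}\Big)^{1/(1-\alpha)}\quad\text{s.t.}\quad\|\mathbf v_k\|\le1,\ 1\le k\le K.\tag{1}$$

Here $H_1$ is understood as the geometric mean, and $H_2$ is the harmonic mean. An instance has *interference level at most ρ* if

$$\sum_{j\ne k}\|\mathbf h_{jk}\|^2\le\rho\quad\text{for all }k.$$

Equivalently, $x_k^2\le\rho$ for all k at every feasible point.

Throughout, $m=2\alpha-2$ and $\tau=2\alpha-1$. Let $\psi(z)=z^{-m}/m$ if α > 1, and $\psi(z)=-\ln z$ if α = 1. In both cases ψ is convex and $\psi'(z)=-z^{-\tau}$. Define

$$g(s)=\sqrt{\ln(1+s^2)},\qquad p(\ell)=\psi(g(e^\ell)),\qquad f(x)=\tfrac12\ln(1+x^2).$$

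Problem (1) is then the minimization of

$$F(\mathbf v)=K\psi\big(\sqrt{H_\alpha(\mathbf v)}\big)=\sum_k p\big(\ln A_k-f(x_k)\big),\tag{2}$$

where F = ∞ if some rate vanishes. A *stationary point* is a feasible point with positive rates at which every feasible directional derivative of F is nonnegative. For the functions below, write $r=\ln(1+s^2)$:

$$\theta(s)=\frac{sg'(s)}{g(s)}=\frac{s^2}{(1+s^2)r},\qquad w(s)=\theta(s)\,r^{1-\alpha},\qquad\eta(s)=1+\frac{2(\alpha s^2-r)}{(1+s^2)r}.$$

Since $s^2/(1+s^2)<r<s^2$, we have $0<\theta<1$ and $\eta>1$. Differentiation gives

$$p'(\ln s)=-w(s),\qquad p''(\ln s)=w(s)(\eta(s)-1).\tag{3}$$

Thus p is decreasing and convex. The function g is concave, because $g''$ has the sign of $(1-s^2)r-s^2$. Finally, if $\mathbf h_{jj}^\dagger\mathbf v_j$ is real and positive, then

$$\nabla_{\mathbf v_j}F=\mathbf Q_j\mathbf v_j-\frac{w(s_j)}{A_j}\mathbf h_{jj},\qquad\mathbf Q_j=\sum_{k\ne j}\frac{w(s_k)}{1+x_k^2}\mathbf h_{jk}\mathbf h_{jk}^\dagger.\tag{4}$$

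## III. COMPLEXITY ANALYSIS

**Theorem 3.1 (Interference Threshold):** Fix 1 ≤ α < ∞.

1. If the interference level is at most 1, then (1) has a convex reformulation and every stationary point is globally optimal, for all K and L.
2. For every ρ > 1 there is $\epsilon_0>0$ such that approximating the optimal value of (1) within a factor $1+\epsilon_0$ is NP-hard. This holds for L = 2, interference level at most ρ, and channel coefficients from a fixed finite set of rationals. Some instance with L = 2 and level at most ρ also has a local maximum that is not global.

### A. Interference Level at Most One

*Proof of part 1:* Changing the phase of a beamformer does not affect F. We may therefore restrict F to the convex set on which $\|\mathbf v_k\|\le1$ and $\mathbf h_{kk}^\dagger\mathbf v_k$ is real and positive for all k. On this set $A_k$ is linear, and $x_k$ is convex with values in [0, 1].

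Since $f''(x)=(1-x^2)/(1+x^2)^2$, the function f is increasing and convex on [0, 1]. Hence $\ln A_k-f(x_k)$ is concave, and F is convex by (2) and (3). A stationary point remains stationary after its phases are rotated into this set, so it is optimal. ∎

### B. Interference Level Above One

Fix ρ > 1 and rationals a > 1, b > 0 with $a^2+b^2\le\rho$. The reduction rests on the following lemma, proved in Appendix A.

**Lemma 3.1:** There are λ > 1 and T ∈ (0, 1) such that the minimizers of

$$\Phi(\mathbf v)=-\lambda\ln|v_1|+f(|av_1+bv_2|)+f(|av_1-bv_2|)$$

over the unit ball of $\mathbb C^2$ are, up to a phase, exactly $\mathbf v^\pm=(\sqrt T,\pm\sqrt{1-T})^T$.

*Proof of part 2:* There is $c_0>0$ for which it is NP-hard to estimate the maximum cut of an n-vertex cubic graph within additive error $c_0n$ [14]. Given such a graph, we create K = 6n users.

- Each vertex has one *variable user* and two *auxiliary users*. The channels from the variable transmitter to the two auxiliary receivers are $(a,b)^T$ and $(a,-b)^T$.
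- Each edge {i, j} has two *edge users*. The first hears the variable transmitters i and j through $\frac12(1,1)^T$ and $\frac12(1,-1)^T$, respectively. For the second, these two channels are exchanged.

All other cross channels vanish, so the interference level is at most ρ. The direct channel of user k is $\Gamma_k\mathbf e_1$, with $\Gamma_k$ chosen below. Auxiliary and edge transmitters cause no interference, so it is always optimal for them to use $\mathbf e_1$.

*Step 1: a weighted problem.* Write $\ln s_k=\ln\Gamma_k-d_k$, where $d_k=-\ln|\mathbf e_1^\dagger\mathbf v_k|+f(x_k)\ge0$. Give variable, auxiliary and edge users the weights $\lambda_k=\lambda$, 1 and ε, respectively. Then

$$G:=\sum_k\lambda_kd_k=\sum_i\Phi(\mathbf v_i)+\epsilon\sum_{\{i,j\}}\chi(\mathbf v_i,\mathbf v_j),$$

where χ ≥ 0 is the sum of $f(x_k)$ over the two users of an edge. The function χ is phase invariant and Lipschitz, with constant C say.

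Call a point a *sign configuration* if each variable transmitter uses $\mathbf v^+$ or $\mathbf v^-$. At such a point, the two values of $1+x_k^2$ on an edge are both 3/2 if the signs agree. They are $3/2\pm\sqrt{T(1-T)}$ if the signs differ. Let $\Phi_0=\min\Phi$ and $J=-\frac12\ln(1-\frac49T(1-T))>0$. The least value of G over sign configurations is

$$G_0=n\Phi_0+\epsilon\Big(\frac{3n}2\ln\frac32-J\cdot\mathrm{maxcut}\Big).\tag{5}$$

Fix $0<\iota<\min\{c_0,1\}J/4$. Let dist(**v**) be the distance from **v** to the set of minimizers of Φ. By compactness, for all small ε,

$$\Phi(\mathbf v)-\Phi_0\ge\epsilon\,(3C\,\mathrm{dist}(\mathbf v)-\iota)\quad\text{on the unit ball}.$$

Replacing each variable beamformer by a nearest minimizer therefore raises G by at most ειn. Hence $G_0-\epsilon\iota n\le\min G\le G_0$.

*Step 2: realizing the weights.* Put $\Gamma_k=\lceil\exp(M\lambda_k^{-1/\alpha}/2)\rceil$ and

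$$\hat F=M^\alpha\sum_k\big[p(\ln\Gamma_k-d_k)-p(\ln\Gamma_k)\big].$$

This is an increasing affine function of F. As M → ∞, we have $M^\alpha w(\Gamma_ke^{-d})\to\lambda_k$, uniformly for d in bounded sets. The tangent inequality for the convex function p gives $\hat F\ge(1-o(1))G$ at every feasible point. At sign configurations the $d_k$ are bounded, so $\hat F\le(1+o(1))G$ there.

Both o(1) terms are independent of the graph, and $G_0=O(n)$. A large constant M therefore gives

$$|\min\hat F-G_0|\le2\epsilon\iota n.$$

The optimal value of (1) lies between two positive constants. By (2), knowing it within a small enough constant factor $1+\epsilon_0$ determines $\min\hat F$ within ειn. By (5), this determines the maximum cut within $3\iota n/J<c_0n$. Only finitely many constants, each to fixed precision, enter this computation. This proves NP-hardness.

*Step 3: a local maximum that is not global.* Take the complete graph on four vertices, and let $G^+$ be the value of G when all signs are +. Fix a distance d > 0 smaller than half the distance between the phase orbits of $\mathbf v^+$ and $\mathbf v^-$. Minimize $\hat F$ subject to every variable beamformer being within distance d of the orbit of $\mathbf v^+$.

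For small ε, G exceeds $G^+$ by a positive constant whenever one of these four constraints is active. For large M the minimizer therefore makes none of them active, so it is a local minimizer of F. There we have $G\ge G^+-4\epsilon\iota$, whereas $G_0=G^+-4\epsilon J$. For large M it is not a global minimizer. ∎

## IV. THE QUALITY OF STATIONARY POINTS

Let $R_\alpha(\rho)$ be the supremum of $H_\alpha(\mathbf v^*)/H_\alpha(\mathbf v)$, where $\mathbf v^*$ is optimal and **v** is stationary. The supremum is over all K, all L and all instances of interference level at most ρ. By Theorem 3.1, $R_\alpha(\rho)=1$ exactly when ρ ≤ 1.

**Theorem 4.1 (Uniform Guarantee):** For 1 ≤ α < ∞ and ρ ≥ 0, we have $R_\alpha(\rho)\le(1+\rho)^{2/(2\alpha-1)}$.

The leading constant involves the number

$$\kappa_\alpha=\sup_{s>0,\ 0<t<1,\ 0<\varphi<\pi/2}\ \theta(s)\Big(\frac{g(ts)}{g(s)}\Big)^m\cos\varphi\,(\sin\varphi-t)\ \in\ (0,\tfrac12].\tag{6}$$

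Letting s, t → 0 with φ = π/4 shows that $\kappa_1=1/2$. Appendix B shows that $\kappa_2=1/(12\sqrt3)$.

**Theorem 4.2 (Worst-Case Loss):** For fixed α, as ρ → ∞,

$$R_1(\rho)\sim\Big(\frac{\rho}{2e\ln\rho}\Big)^2,\qquad R_\alpha(\rho)\sim\tau^{-2/m}(m\kappa_\alpha\rho)^{2/\tau}\quad(1<\alpha<\infty).\tag{7}$$

In particular, $R_2(\rho)\sim(\rho/54)^{2/3}$.

**Theorem 4.3 (Extremal Examples):** Fix 1 ≤ α < ∞. For each large ρ there are ν > 0 and instances with L = 2, interference level ρ and arbitrarily large K, each having a feasible point $\bar{\mathbf v}$ with the following properties.

1. The ratio of the optimal utility to $H_\alpha(\bar{\mathbf v})$ is at least 1 − o(1) times the corresponding expression in (7).
2. Up to phases, $\bar{\mathbf v}$ is a strict local maximum.
3. Any feasible change of at most νK beamformers, other than a change of phases, lowers the utility.

For α > 1, four users suffice for a ratio $\Omega(\rho^{2/\tau})$ together with property 2.

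### A. Upper Bounds

Let **v** be stationary and $\mathbf v^*$ optimal. Stars denote quantities evaluated at $\mathbf v^*$. Put

$$N=\sqrt{1+\rho},\qquad u_k=\sqrt{r_k^*/r_k},\qquad\pi_k=r_k^{1-\alpha}\Big/\sum_jr_j^{1-\alpha}.$$

The ratio $R=H_\alpha(\mathbf v^*)/H_\alpha(\mathbf v)$ satisfies

$$\psi(\sqrt R)=\sum_k\pi_k\psi(u_k).\tag{8}$$

This identity holds for any two points with positive rates.

**Lemma 4.1:** There are numbers $E_k$ with $\sum_k\pi_kE_k\le0$ such that

- $E_k\ge(u_k-1)/N$ if $u_k\ge1$;
- $-E_k\le\min\{N(1-u_k),\ (1+\kappa_\alpha N)u_k^{-m}\}$ if $u_k<1$.

*Proof:* Rotate each $\mathbf v_k^*$ so that $\mathbf h_{kk}^\dagger\mathbf v_k^*$ has the phase of $\mathbf h_{kk}^\dagger\mathbf v_k$. The derivative of $\ln s_k$ in the direction $\mathbf v^*-\mathbf v$ is then

$$\frac{A_k^*}{A_k}-\frac{1+\mathrm{Re}\,\mathbf x_k^\dagger\mathbf x_k^*}{1+x_k^2}.$$

Define

$$E_k=\theta(s_k)\Big(\frac{A_k^*}{A_k}-\frac{1+x_kx_k^*}{1+x_k^2}\Big).$$

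Stationarity, (3) and the Cauchy–Schwarz inequality give $\sum_k\pi_kE_k\le0$.

Drop the index k. Let $t=s^*/s$ and $b=\sqrt{(1+x^{*2})/(1+x^2)}\in[1/N,N]$. Then $A^*/A=tb$ and $(1+xx^*)/(1+x^2)\le b$. Concavity of g gives $u-1\le\theta(s)(t-1)$. Consequently $E\ge b(u-1)$, which yields the first two bounds.

If u < 1, then t < 1. Writing x = tan φ and using $x^*\le\sqrt{1+x^{*2}}$, we get

$$-E\le1+\sqrt{1+x^{*2}}\;\theta(s)\cos\varphi\,(\sin\varphi-t)\le1+N\kappa_\alpha u^{-m}\le(1+N\kappa_\alpha)u^{-m}.\qquad∎$$

*Proof of Theorem 4.1:* Let $U=N^{2/\tau}\ge1$, so that $\psi'(U)=-1/N^2$. If $u_k\ge1$, the tangent at U gives

$$\psi(u_k)\ge\psi(U)-(u_k-1)/N^2\ge\psi(U)-E_k/N.$$

If $u_k<1$, the tangent at 1 gives

$$\psi(u_k)\ge\psi(1)+1-u_k\ge\psi(U)-E_k/N.$$

Averaging and using (8), we obtain $\psi(\sqrt R)\ge\psi(U)$. Hence $R\le U^2$. ∎

*Proof of the upper bounds in Theorem 4.2:* Put $B=N(1+\kappa_\alpha N)\sim\kappa_\alpha\rho$ and $W_0=\sum_{u_k<1}\pi_ku_k^{-m}$. Lemma 4.1 gives

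$$\sum_{u_k\ge1}\pi_k(u_k-1)\le BW_0.\tag{9}$$

Suppose first that α > 1, and let $W=\sum_k\pi_ku_k^{-m}=R^{-m/2}\le1$. The indices with $u_k\ge1$ have π-mass at least 1 − W. By (9), the sum of $\pi_ku_k$ over these indices is at most $Y=1+BW_0$. Jensen's inequality, followed by minimization over Y > 0, gives

$$W\ge\frac{Y-1}B+(1-W)^\tau Y^{-m}\ge\tau(mB)^{-m/\tau}(1-W)-\frac1B.$$

Since m/τ < 1, it follows that $W\ge(1-o(1))\tau(mB)^{-m/\tau}$. This is the required bound.

If α = 1, then $W_0<1$ is the fraction of users with $u_k<1$. Put $Y=1+BW_0/(1-W_0)$. By (8), (9) and Jensen's inequality,

$$\ln\sqrt R\le(1-W_0)\ln Y=\frac{B\ln Y}{B-1+Y}.$$

The right side is largest at the solution $Y_0\sim B/\ln B$ of $Y_0(\ln Y_0-1)=B-1$. Its value there is $\frac B{B-1}(\ln Y_0-1)=\ln(Y_0/e)+o(1)$. Since $B\sim\rho/2$, the bound follows. ∎

### B. Two-Antenna Examples

We now prove Theorem 4.3, which also supplies the lower bounds in Theorem 4.2. In the examples, users of type 1 suffer interference only from first antennas, and users of type 2 only from second antennas. The type 2 users matter little to the utility. However, their interference is close to the noise floor, so they are very sensitive to small changes. This prevents the network from moving to the second antennas, although doing so would remove all interference at the type 1 users.

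**Lemma 4.2:** The supremum in (6) is unchanged if one adds the restriction $\tan^2\varphi<\eta(s)$.

*Proof:* Fix $s^*=ts$. The expression in (6) equals $g(s^*)^mw(s)\cos\varphi\,(\sin\varphi-s^*/s)$. It is nonpositive if $s\le s^*$ or φ ∈ {0, π/2}, and it tends to zero as s → ∞. Its positive maximum over (s, φ) is therefore attained at an interior point. The first-order conditions there are

$$\eta(s)(\sin\varphi-t)=\sin\varphi,\qquad\cos^2\varphi=\sin\varphi\,(\sin\varphi-t).$$

They imply $\tan^2\varphi=\eta(s)$. Now decrease φ slightly. ∎

*Proof of Theorem 4.3:* Fix s, t, φ with $\tan^2\varphi<\eta(s)$ at which the expression in (6) has a positive value κ′ close to $\kappa_\alpha$. Put

$$x=\tan\varphi,\qquad\beta=1-\frac t{\sin\varphi}\in(0,1),\qquad\Delta=\cos\varphi\,(\sin\varphi-t)=\beta\sin\varphi\cos\varphi.$$

These numbers stay fixed as ρ → ∞.

*Step 1: the network.* The network has two identical halves. Each half contains $n_1$ users of type 1 and $n_2$ users of type 2. In this proof the subscripts i, l ∈ {1, 2} refer to types. Let $s_2=s$, let $s_1>0$, and put

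$$w_i=w(s_i),\qquad\omega=\frac{n_2w_2}{n_1w_1}.$$

We will choose $s_1,n_1,n_2$ so that ω → 0 and ρω → ∞.

Users in the same half do not interfere. The channel from a type i transmitter to a type l receiver in the other half is $\sqrt{\rho\gamma_{il}/n_i}\,\mathbf e_l$, where

$$(\gamma_{il})=\begin{pmatrix}1-\beta\omega&\beta\\ \beta\omega&1-\beta\end{pmatrix}.$$

The columns sum to one, so the interference level is ρ. Moreover,

$$\sum_l\gamma_{il}n_lw_l=n_iw_i.\tag{10}$$

At the point $\bar{\mathbf v}$, every transmitter uses the unit vector $\mathbf z=\rho^{-1/2}(\sqrt{\rho-x^2},\,x)^T$. The interference powers are then $x_1^2=\rho-x^2$ and $x_2^2=x^2$. Define

$$A_i=s_i\sqrt{1+x_i^2},\qquad\mathbf Q_i=\frac\rho{n_i}\sum_l\frac{\gamma_{il}n_lw_l}{1+x_l^2}\mathbf e_l\mathbf e_l^T,\qquad\mu_i=w_i-\mathbf z^T\mathbf Q_i\mathbf z.$$

By (10), $n_i\mu_i=\sum_l\gamma_{il}n_lw_l/(1+x_l^2)$, so $0<\mu_i<w_i$. Give each type i user the direct channel

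$$\mathbf h_i=\frac{A_i}{w_i}(\mathbf Q_i+\mu_i\mathbf I)\mathbf z.\tag{11}$$

Then $\mathbf h_i^T\mathbf z=A_i$, so its SINR at $\bar{\mathbf v}$ is indeed $s_i^2$. By (4), the gradient of F with respect to its beamformer is $-\mu_i\mathbf z$. Hence $\bar{\mathbf v}$ is stationary.

*Step 2: the loss.* Compare $\bar{\mathbf v}$ with the point, denoted here by stars, at which every transmitter uses $\mathbf e_2$. From (11),

$$\frac{A_1^*}{A_1}=\sqrt\rho\,\omega\Delta+O(\rho^{-1/2}),\qquad\frac{A_2^*}{A_2}=\sqrt\rho\,t\cos\varphi+O(\rho^{-1/2}).$$

The new interference powers are 0 and ρ. With $Y=\rho\omega\Delta$, this gives

$$s_1^*/s_1\sim Y,\qquad s_2^*/s_2\to t.\tag{12}$$

Take $s_1=\rho^{-2}$. Then $\theta(s_1)\to1$, $u_1\sim Y$ and $u_2\to g(ts)/g(s)$. The total π-mass of type i is proportional to $n_iw_i/\theta(s_i)$. The mass of type 2 is therefore

$$\delta\sim\frac{\omega}{\theta(s)}\sim\frac{Yu_2^m}{\kappa'\rho}.$$

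If α > 1, choose the rational number $n_2/n_1$ so that $Y\sim(m\kappa'\rho)^{1/\tau}$. By (8), the ratio R of the two utilities satisfies

$$R^{-m/2}\sim Y^{-m}+\frac Y{\kappa'\rho}\sim\tau(m\kappa'\rho)^{-m/\tau}.$$

If α = 1, choose it so that $Y\sim\kappa'\rho/\ln\rho$. Then $\delta\sim1/\ln\rho$, and

$$\ln\sqrt R=(1-\delta)\ln u_1+\delta\ln u_2=\ln Y-1+o(1).$$

In both cases ω → 0 and ρω → ∞, as required. Letting κ′ approach $\kappa_\alpha$ sufficiently slowly proves property 1.

For the four-user statement, take $n_1=n_2=1$ and $s_1=\rho^{-1/\tau}$ instead. Then $\omega=\Theta(\rho^{-m/\tau})$ and $Y=\Theta(\rho^{1/\tau})$. By (12), all rates at the comparison point are Θ(1), whereas $H_\alpha(\bar{\mathbf v})=\Theta(\rho^{-2/\tau})$.

*Step 3: stability.* Appendix C proves properties 2 and 3. For property 3, it multiplies $n_1$ and $n_2$ by a common integer, which leaves (11) and the ratio R unchanged. ∎

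### C. Consequences for Cyclic Coordinate Descent

First, the bad points trap an open set of initializations when νK ≥ 1. Choose a closed neighborhood $\mathcal U$ of the phase orbit of $\bar{\mathbf v}$ on which only that orbit minimizes F. For small δ > 0, no update of one beamformer that does not increase F can leave $\{\mathbf v\in\mathcal U:F(\mathbf v)\le F(\bar{\mathbf v})+\delta\}$. Otherwise, letting δ → 0 and taking a limit would contradict property 3. This applies to both exact and inexact coordinate descent.

Second, the convergence theorem of [1] excludes the nonsmooth min-rate utility. Theorem 4.1 gives a way to include it. For α > 1 we have $\min_kr_k\le H_\alpha\le K^{1/(\alpha-1)}\min_kr_k$. So if $\alpha>1+\epsilon^{-1}\ln(K(1+\rho))$, every stationary point of (1) attains at least $e^{-\epsilon}$ times the optimal min-rate.

Third, the simulations in [1] start from the space matched beamformers $\mathbf h_{kk}/\|\mathbf h_{kk}\|$. For proportional fairness, this start lowers the worst-case loss to order ρ. The subsequent iterations do not lower that order further.

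**Proposition 4.1 (Space Matched Start):** For α = 1, the worst-case ratio of the algorithm of [1] with the space matched start lies between $(1/4-o(1))\rho$ and $1+\rho$.

*Proof:* At the start, each SINR is at least 1/(1 + ρ) times its largest possible value. By concavity, so is each rate. The algorithm never lowers the utility, which proves the upper bound.

For the lower bound, decrease ρ by a factor 1 − o(1) so that $\sqrt{\rho-1}$ is an integer. Define the rational number $\delta=O(\rho^{-1/2})$ by

$$(1-\delta)\frac{\rho}{2+\rho}=\delta\,\frac{\sqrt{\rho-1}}2.$$

Take two halves of n users each, with no interference inside a half. In each half, (1 − δ)n receivers hear every transmitter of the other half through $\sqrt{\rho/(2n)}\,(1,1)^T$. The other δn receivers hear them through $n^{-1/2}(1,-\sqrt{\rho-1})^T$. All direct channels are positive multiples of $\mathbf e_1$, scaled so that every $s_k$ equals 1/ρ at the start.

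By the choice of δ, each $\mathbf Q_j$ in (4) is diagonal. Its first entry is less than $w(1/\rho)$. The start is therefore stationary, and the algorithm does not move.

Now switch every beamformer to $(1,-1)^T/\sqrt2$. The rates in the first group are multiplied by $(1/4+o(1))\rho$, and the other rates by at least 1/(1 + ρ). Since δ ln ρ → 0, the lower bound follows. ∎

Table I collects the results for the two utilities studied in [1].

**TABLE I. Complexity and worst-case loss with two antennas per base station**

| | Proportional fairness | Harmonic mean |
|---|---|---|
| ρ ≤ 1 | Convex | Convex |
| Fixed ρ > 1 | NP-hard within some constant factor | NP-hard within some constant factor |
| Loss of any stationary point | $\le(1+\rho)^2$ | $\le(1+\rho)^{2/3}$ |
| Worst stationary point or local maximum, ρ → ∞ | $\sim(\rho/(2e\ln\rho))^2$ | $\sim(\rho/54)^{2/3}$ |

## V. CONCLUSION

For α-fair utilities with 1 ≤ α < ∞, coordinated beamforming is convex when interference cannot exceed the noise. With two antennas, it is NP-hard under every larger bound on the interference level. Stationary points keep a guarantee that is independent of the network size, and two-antenna local maxima match the asymptotic guarantee including its constant. We have not determined $R_\alpha(\rho)$ exactly for finite ρ > 1. The order of the worst-case loss for the harmonic mean under the space matched start also remains open; we have shown only that it is $O(\rho^{2/3})$.

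## APPENDIX A
## PROOF OF LEMMA 3.1

We may assume that $v_1=\sqrt T>0$. Apply the identity

$$(1+|y|^2)(1+|y'|^2)=|y+y'|^2+|y\bar y'-1|^2$$

with $y=av_1+bv_2$ and $y'=av_1-bv_2$. It gives

$$2\Phi=-(\lambda-1)\ln T+\ln\Big(4a^2+\frac{|\zeta|^2}T\Big),\qquad\zeta=a^2T-b^2|v_2|^2-1+2\mathrm i\,ab\sqrt T\,\mathrm{Im}\,v_2.$$

Put $c=a^2+b^2$ and $T_0=(1+b^2)/c$. Since a > 1, we have $T_0<1$. At $T=T_0$ and $v_2=\sqrt{1-T_0}$ we have ζ = 0. For λ > 1, every point with $T<T_0$ is strictly worse than this one.

For $T\ge T_0$, the power constraint gives $|\zeta|\ge\mathrm{Re}\,\zeta\ge c(T-T_0)$. Equality holds throughout exactly when $v_2=\pm\sqrt{1-T}$. It remains to minimize $T^{-\lambda}(4a^2T+c^2(T-T_0)^2)$ over $[T_0,1]$. The derivative has the sign of

$$(2-\lambda)c^2T^2+(1-\lambda)(4a^2-2c^2T_0)T-\lambda c^2T_0^2.$$

For 1 ≤ λ < 2, this quadratic has exactly one positive root T(λ), where it changes from negative to positive. The root is continuous in λ, and $T(1)=T_0$. For λ slightly above 1, the unique minimizer is therefore $\max\{T_0,T(\lambda)\}<1$. ∎

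## APPENDIX B
## THE CONSTANT FOR THE HARMONIC MEAN

For y > 0, maximizing first over t and then over φ gives

$$D(y):=\max_{t,\varphi}\ t^y\cos\varphi\,(\sin\varphi-t)=y^y(y+1)^{-(y+1)/2}(y+2)^{-(y+2)/2}.$$

In particular, $D(1)/2=D(2)=1/(12\sqrt3)>0.048$. Letting s → 0 in (6) shows that $\kappa_2\ge D(2)$.

For the reverse inequality, put $r=\ln(1+s^2)$, $r^*=\ln(1+t^2s^2)$, $\theta=\theta(s)=(1-e^{-r})/r$ and $q=\theta r^*/r$. We must show that $q\Delta\le D(2)$ whenever $\Delta=\cos\varphi\,(\sin\varphi-t)$ is positive.

*Case 1: θ ≤ 1/2.* By (3) with α = 1, ln r is concave in ln s, so $r^*/r\le t^{2\theta}$. Hence $q\Delta\le\theta D(2\theta)$. With z = 1/y, the logarithmic derivative of yD(y) is $z-\frac12\ln(1+3z+2z^2)$. This is positive for z ≥ 1, because $e^{2z}>1+2z+2z^2+\frac43z^3$. Thus $\theta D(2\theta)\le D(1)/2=D(2)$.

*Case 2: θ > 1/2.* Then r < 2. The inequalities $e^y-1\ge ye^{y/2}$ and $\sinh y\le ye^{y^2/6}$ give

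$$\frac{t^2}q=\frac{e^{r^*}-1}{r^*}\Big(\frac{r/2}{\sinh(r/2)}\Big)^2\ge\exp\Big(\frac{r^*}2-\frac{r^2}{12}\Big).$$

If q ≥ 1/6, then $r^*\ge qr^2\ge r^2/6$. So $q\le t^2$ and $q\Delta\le D(2)$.

If q < 1/6, then $t^2\ge e^{-1/3}q\ge2q/3$. Put $t_0=\sqrt{2q/3}\le\min\{t,1/3\}$, so that

$$q\Delta\le\tfrac32t_0^2\cos\varphi\,(\sin\varphi-t_0).$$

For sin φ ≤ 1/2, the right side is at most 1/36. Otherwise it increases with $t_0$ on [0, 1/3], so it is at most $\frac16\cos\varphi\,(\sin\varphi-\frac13)$. This last expression is largest at $\sin\varphi=(1+\sqrt{73})/12$, where it is below 0.047. ∎

## APPENDIX C
## STABILITY OF THE EXAMPLES IN THEOREM 4.3

Every cross channel lies on a coordinate axis, and every direct channel has positive entries. Replacing the entries of a beamformer by their moduli therefore preserves its power and all the interference it causes. It strictly increases the useful signal unless the beamformer was already nonnegative up to a phase. It thus suffices to consider real nonnegative beamformers. Let i(j) denote the type of user j.

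**Claim 1:** For large ρ, the point $\bar{\mathbf v}$ is a strict local minimizer of F among such beamformers.

The derivative of F in the first coordinate of each beamformer is negative at $\bar{\mathbf v}$, and hence nearby. We may therefore assume full power and write

$$\mathbf v_j=\rho^{-1/2}\Big(\sqrt{\rho-y_j^2},\ y_j\Big)^T.$$

In these variables, the gradient of F vanishes when all $y_j=x$. Let dots denote derivatives at this point along a line with direction $(\delta_j)$, and put $S=\sum_j\delta_j^2/n_{i(j)}$. Each $A_k$ is a positive concave function of $y_k$.

For a type 1 user, $1+x_k^2=1+\rho-\sum_j\gamma_{i(j)1}y_j^2/n_{i(j)}$, where the sum runs over the other half. The second derivative of $f(x_k)$ is therefore at least −O(S/ρ). Since p is convex and decreasing and $\ln A_k$ is concave, all type 1 users together contribute at least

$$-O(n_1w_1S/\rho)=-O(n_2S/(\rho\omega))$$

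to $\ddot F$.

For a type 2 user, $\mathbf x_k$ is linear in the $y_j$ and has norm x. Put $\xi=\dot A_k/A_k$ and $\zeta=\dot x_k$, so that $\ddot x_k=(\|\dot{\mathbf x}_k\|^2-\zeta^2)/x\ge0$. By (3) and $\ddot A_k\le0$, this user contributes at least

$$w_2\Big[(\eta-1)(\xi-f'(x)\zeta)^2+\xi^2+f''(x)\zeta^2+\frac{\|\dot{\mathbf x}_k\|^2-\zeta^2}{1+x^2}\Big],$$

where η = η(s). The minimum over ξ of the first three terms is $\zeta^2(1-x^2/\eta)/(1+x^2)^2$. Since $x^2<\eta$, the contribution is at least $c\|\dot{\mathbf x}_k\|^2$ for some c > 0 independent of ρ. Summing over both halves gives

$$\ddot F\ge n_2S\,\Big(c\min\{\beta,1-\beta\}-O\big(1/(\rho\omega)\big)\Big).$$

Since ρω → ∞, the Hessian is positive definite for large ρ, uniformly in the network size. This proves Claim 1.

**Claim 2:** Fix ρ, $s_1$ and $n_2/n_1$. There is ν > 0, independent of K, such that changing at most νK beamformers strictly increases F.

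Let user j change its beamformer to $\mathbf z+\mathbf d_j$. Let primes denote the new values, and put $X_k=x_k'^2-x_k^2$. We may assume that all new rates are positive. We use the tangent inequality for p, the bound ln y ≤ y − 1, and the bound $(\ln y)''\ge-1$ for y ≥ 1. They give

$$F'-F\ge\sum_kw(s_k)\Big[1-\frac{A_k'}{A_k}+\frac{X_k}{2(1+x_k^2)}\Big]-\frac14\sum_kw(s_k)X_k^2.$$

By (11), the first sum equals

$$\sum_j\Big(\tfrac12\mathbf d_j^T\mathbf Q_{i(j)}\mathbf d_j-\mu_{i(j)}\mathbf z^T\mathbf d_j\Big).$$

Feasibility gives $-2\mathbf z^T\mathbf d_j\ge\|\mathbf d_j\|^2$. So this sum is at least $\frac12\min\{\mu_1,\mu_2\}\sum_j\|\mathbf d_j\|^2$.

Every cross channel has squared norm O(1/K), so $|X_k|\le O(1/K)\sum_j\|\mathbf d_j\|$. If at most νK of the $\mathbf d_j$ are nonzero, the Cauchy–Schwarz inequality bounds the second sum by $O(\nu)\sum_j\|\mathbf d_j\|^2$. Neither these constants nor $\mu_1,\mu_2$ depend on K. A sufficiently small ν proves Claim 2. ∎
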